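# The Sharp Threshold of Unpaired Embedding Alignment: A Non-Backtracking Covariance Matching Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Unpaired embedding alignment seeks the rotation that carries one embedding space to another when no item is known to appear in both. The rotation is usually found by matching distributions, or class-conditional distributions when coarse labels exist. Identifiability theory says when exact matching has a unique solution, but does not locate the noise level at which alignment becomes impossible in high dimension. This work determines that level for random class covariances. For $k$ pairs of $d\times d$ Gaussian Wigner matrices with correlations $\rho_1,\dots,\rho_k$, related by one unknown rotation, we prove that the rotation can be estimated with non-vanishing overlap **if and only if $\sum_i\rho_i^2>1$**. A spectral method reaches this threshold in $O(d^3\log d)$ operations, and a semidefinite variant reaches it under adversarial perturbations. For independent samples from $k\ge2$ Gaussian classes of anisotropy $\delta\to0$, the critical sample size per class is $d/(\delta^2(\sqrt k-1))$. At fixed anisotropy and with two classes, order $d$ samples are necessary and sufficient.

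## 1 Introduction

Embedding alignment asks for a map that converts the vectors of one encoder into those that another encoder would assign to the same items. It is used to translate words between languages (Conneau et al., 2018) and to convert between text embedding models (Jha et al., 2025). A standard model for the map is an orthogonal matrix $R\in O(d)$, which we call a rotation. Given paired items, one finds $R$ by Procrustes regression.

In *unpaired* alignment, the two collections are gathered separately and need not share a single item. The learner can only compare distributions. One distribution may not determine $R$, so it is natural to compare several, indexed by a coarse label such as topic.

**Challenge - No Known Noise Threshold.** Identifiability conditions for linear maps (Gulrajani & Hashimoto, 2022) concern population distributions. However, embedding spaces are only roughly isometric (Søgaard et al., 2018). In addition, a covariance matrix estimated from $O(d)$ samples has errors far larger than its typical eigenvalue gaps. When the hidden map is a permutation, the tolerable noise is known sharply for correlated Wigner matrices (Wu et al., 2022). We know of no such result for rotations. The permutation arguments do not carry over, because a rotation mixes all entries and has order $d^2$ degrees of freedom, as the matrices themselves do.

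**Contributions.** We obtain the following results.

- **Theory: The Exact Threshold.** Weak recovery is possible exactly when $\lambda=\sum_i\rho_i^2>1$. The converse covers all estimators and includes the critical case. It survives $o(d^2)$ bits of arbitrary side information.
- **Efficient and Robust Estimation.** For every $\lambda>1$, a spectral estimator attains squared overlap at least $1-1/\lambda-\eta$, for any fixed $\eta>0$. Thus there is no gap between the statistical and computational thresholds.
- **Sample Complexity.** We transfer both directions to unpaired samples. This gives the exact constant for weakly anisotropic classes and the exact order for general atomless spectra.

**Notation.** We write $\tau(X)=\operatorname{tr}(X)/d$, $\langle X,Y\rangle=\tau(X^\top Y)$, $\|X\|_2=\|X\|_F/\sqrt d$ and $[X,Y]=XY-YX$. The symbol $\|\cdot\|$ denotes the operator norm, both for matrices and for linear maps on $(\mathbb R^{d\times d},\|\cdot\|_2)$. The map $X\mapsto\langle\zeta,X\rangle\xi$ is written $\xi\otimes\zeta$. A GOE matrix is symmetric, with independent centered Gaussian entries of variance $1/d$ above the diagonal and $2/d$ on it. Limits are taken as $d\to\infty$ with $k$ and the $\rho_i$ fixed, and random quantities converge in probability. "W.h.p." means with probability tending to one.

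## 2 Preliminaries

We first model the centered and rescaled class covariances directly.

**Assumption 1 (Correlated matrices).** The matrix $R$ is Haar distributed on $O(d)$. The matrices $A_i,Z_i$, $i\in[k]$, are independent GOE matrices, independent of $R$. For given $\rho_i\in[0,1]$, the learner observes
$$A_i\quad\text{and}\quad B_i=\rho_i\,RA_iR^\top+\sqrt{1-\rho_i^2}\,Z_i,\qquad i\in[k].$$

Set $\lambda=\sum_i\rho_i^2$. Let $\mathbb P$ be the law of the observations, and let $\mathbb P_0$ be the law of $2k$ independent GOE matrices.

**Unpaired Samples.** In our second model, the learner sees the embeddings themselves.

**Assumption 2 (Weakly anisotropic classes).** The matrix $R$ is Haar distributed. Independently of $R$ and of each other, $(G_i,G_i')$ are jointly Gaussian pairs of GOE matrices with entrywise correlation $r_i\in[0,1]$. For each $i\in[k]$, the learner receives $n_i$ samples from each of
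$$\mathcal N\big(0,e^{\delta G_i}\big)\quad\text{and}\quad\mathcal N\big(0,Re^{\delta G_i'}R^\top\big).$$
All samples are independent given the covariances. We assume $\delta\to0$ and $n_i\delta^2/d\to\alpha_i\in(0,\infty)$.

The case $r_i=1$ describes exactly isometric spaces. The anisotropy $\delta$ may vanish arbitrarily slowly, so $n_i/d$ may grow arbitrarily slowly.

**Definition 1 (Recovery and detection).** The *overlap* of a nonzero, possibly randomized, estimator $\widehat R$ is
$$\operatorname{ov}(\widehat R)=|\langle\widehat R,R\rangle|/\|\widehat R\|_2 .$$
*Weak recovery* means that $\operatorname{ov}(\widehat R)\ge c$ w.h.p. for some $c>0$. *Strong detection* means testing $\mathbb P$ against $\mathbb P_0$ with both error probabilities tending to zero.

The overlap is the absolute correlation between $\widehat Rx$ and $Rx$ for an isotropic test vector $x$. The absolute value is needed because $R$ and $-R$ generate the same data.

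**Failure of a Single Class.** One class is insufficient even without noise.

**Fact 1.** *Under Assumption 1 with $k=1$, every estimator has $\mathbb E\operatorname{ov}(\widehat R)^2\le1/d$.*

*Proof.* Diagonalize $A_1=V\Lambda V^\top$, and let $D$ be a diagonal matrix of independent uniform signs. Replacing $R$ by $RVDV^\top$ preserves both Haar measure and $RA_1R^\top$. It therefore preserves the joint law of $R$ and the data. For $\|\widehat R\|_2=1$,
$$\mathbb E_D\langle\widehat R,RVDV^\top\rangle^2=d^{-2}\sum_j(V^\top\widehat R^\top RV)_{jj}^2\le1/d.\qquad\square$$

## 3 Alignment at the Threshold via Non-Backtracking Matching

**Intuition - Products of Covariances Act as New Classes.** For a word $w=(w_1,\dots,w_\ell)\in[k]^\ell$, the products $A_{w_1}\cdots A_{w_\ell}$ and $B_{w_1}\cdots B_{w_\ell}$ are related by the same rotation $R$. After orthogonalization, their correlation is $\rho_w=\prod_p\rho_{w_p}$. Each long word is weak, but there are many of them:
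$$\sum_{w\in[k]^\ell}\rho_w^2=\lambda^\ell .$$
The total signal grows with $\ell$ when $\lambda>1$ and is summable when $\lambda<1$. The difficulty is that all these products are built from the same $2k$ matrices.

**Proposed Estimator.** Define $U_\emptyset(A)=I$, $U_i(A)=A_i$, and
$$U_{ijw}(A)=A_i\,U_{jw}(A)-\mathbf 1\{i=j\}\,U_w(A).\tag{1}$$
These are the free Wick polynomials; see Biane & Speicher (1998). The subtraction cancels steps that immediately backtrack. Define a symmetric linear map on $d\times d$ matrices by
$$T_\ell(X)=\sum_{w\in[k]^\ell}\rho_w\,U_w(B)\,X\,U_w(A)^\top.\tag{2}$$
Our estimator is a top eigenvector of $T_\ell$. If the $\rho_i$ are equal, this eigenvector can be computed without knowing their value.

Above the threshold, $T_\ell$ is almost of rank one.

**Proposition 1.** *Suppose that Assumption 1 holds with $\lambda>1$. Fix $\ell\ge1$ and put $\varepsilon_\ell=3(\ell+1)^4\lambda^{-\ell/2}$. There is a random matrix $\xi$ such that*
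$$\langle\xi,R\rangle\to1,\qquad\|\xi\|_2^2\to\sum_{a=0}^{\ell-1}\lambda^{-a},\qquad\|\lambda^{-\ell}T_\ell-\xi\otimes\xi\|\le\varepsilon_\ell\ \ \text{w.h.p.}$$

**Threshold Characterization.** The next two theorems locate the threshold.

**Theorem 1 (Impossibility).** *Suppose that Assumption 1 holds.*

*(a) If $\lambda\le1$, every estimator has $\operatorname{ov}(\widehat R)\to0$.*

*(b) If $\lambda<1$, then for every estimator and every $\varepsilon\in(0,1]$,*
$$\Pr[\operatorname{ov}(\widehat R)\ge\varepsilon]\le C_\lambda\,\varepsilon^{-2}\,2^{d/4}\exp\!\big(-(1-\lambda)\varepsilon^4d^2/16\big).\tag{3}$$
*Moreover, $1+\chi^2(\mathbb P\|\mathbb P_0)\le\exp(\lambda/(1-\lambda)^2)$, so strong detection is impossible.*

**Theorem 2 (Efficient Recovery).** *Suppose that Assumption 1 holds with $\lambda>1$, and let $\eta>0$. For every sufficiently large constant $\ell$, a top eigenvector $\widehat R$ of $T_\ell$ satisfies*
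$$\operatorname{ov}(\widehat R)^2\ge1-1/\lambda-\eta\quad\text{w.h.p.}\tag{4}$$
*Power iteration attains (4) in $O(d^3\log d)$ arithmetic operations. Both claims persist if the inputs are perturbed by symmetric matrices of operator norm $o(1)$. Comparing $\|T_\ell\|$ with $\lambda^\ell/2$ achieves strong detection.*

**Towards Robust Alignment.** Large low-rank errors, such as a few dominant embedding directions, can mislead an eigenvector method. Optimizing over orthogonal matrices removes this weakness at the same threshold.

**Theorem 3 (Robust Recovery).** *Suppose that Assumption 1 holds with $\lambda>1$, and let $\eta>0$. There are a constant $\kappa>0$ and a polynomial-time algorithm that attains (4) even if an adversary, knowing $R$ and the data, adds to each input a symmetric matrix $E$ with $\|E\|_2\le\kappa$.*

Since $\|A_i\|_2\to1$, the perturbation may be a constant fraction of the input in Frobenius norm.

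**Sample Complexity.** The threshold transfers to learners that see the raw samples.

**Theorem 4 (Critical Sample Size).** *Suppose that Assumption 2 holds, and set*
$$\rho_i=\frac{r_i\alpha_i}{1+\alpha_i},\qquad\lambda=\sum_i\rho_i^2.$$
*If $\lambda\le1$, every estimator has $\operatorname{ov}(\widehat R)\to0$. If $\lambda>1$, the estimator of Theorem 2, applied to centered and rescaled sample covariances, attains (4).*

For classes with common parameters $r$ and $n$, and with $r\sqrt k>1$, the critical sample size is therefore
$$\boxed{\,n^\star=\frac{d}{\delta^2\,(r\sqrt k-1)}\,}.$$
If $r\sqrt k\le1$, no constant multiple of $d/\delta^2$ suffices. Neither this converse nor Theorem 1(a) is affected by $o(d^2)$ bits of side information. This covers $o(d/\log d)$ paired items given to polynomial precision.

Our last theorem removes the assumption of weak anisotropy. Let $S_i,S_i'$ be the sample second-moment matrices of class $i$ in the two domains.

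**Theorem 5 (General Spectra).** *Let $\Sigma_i=O_iD_iO_i^\top$ for $i=1,2$, where $O_1,O_2,R$ are independent Haar matrices. Let $D_i$ be deterministic, with $K^{-1}I\preceq D_i\preceq KI$ and with spectral distribution converging to an atomless law. Draw $n$ samples per class and domain, of the forms $\Sigma_i^{1/2}z$ and $R\Sigma_i^{1/2}z$. The vectors $z$ are independent of each other and of $O_1,O_2,R$, isotropic, and of sub-Gaussian norm at most $K$.*

*If $n\ge d$, then*
$$\widehat R\in\arg\min_{\|X\|_2=1}\sum_{i=1}^2\|S_i'X-XS_i\|_2^2$$
*satisfies $1-\operatorname{ov}(\widehat R)^2\le Cd/n$ w.h.p. The constant $C$ depends only on $K$ and the limiting laws. If the $z$ are standard Gaussian and $n=o(d)$, every estimator has overlap tending to zero.*

## 4 Related Works

Gulrajani & Hashimoto (2022) give identifiability conditions for linear domain maps. Shrestha & Fu (2024) match several label-conditional distributions to remove ambiguities at the population level. Our estimators apply this kind of matching to second moments. Least-squares criteria like the one in Theorem 5 appear in functional maps (Ovsjanikov et al., 2012). Bi et al. (2026) show that an additional environment can reduce the sample complexity of ICA from quadratic to linear, in a model where only latent variances change.

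Wasserstein Procrustes (Grave et al., 2019) estimates a rotation together with a matching. Its planted analyses (Even et al., 2024; see also arXiv:2612.35029) assume noisy, shuffled copies of the same items. Our samples have no such hidden pairing. For Wigner matrices related by a permutation, Wu et al. (2022) find sharp thresholds, Fan et al. (2023) analyze a spectral method, and Ding & Li (2025) give a polynomial-time algorithm at every constant correlation. Fact 1 shows how different rotations are.

Several of our tools have known origins. Quantum expander estimates (Hastings, 2007; Pisier, 2014) bound operators resembling $T_1$, but a bound up to constants does not locate the threshold. Removing backtracks and expanding around a centered operator come from community detection (Massoulié, 2014; Bordenave et al., 2018). Our counting follows the tradition of Füredi & Komlós (1981) and Feldheim & Sodin (2010), here applied to two coupled cycles. The unitary analogue of the Haar integral in our converse, and its divergence, are known as the Hagedorn transition (Sundborg, 2000; Aharony et al., 2004). Banks et al. (2018) derive non-recovery from second-moment bounds in other models.

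## 5 Conclusion

We determined when an unknown rotation can be recovered from several correlated Wigner matrices, and gave efficient and robust estimators that reach this threshold. The result yields an exact critical sample size for unpaired alignment of weakly anisotropic classes.

**Limitations.** At fixed anisotropy, we determine the order of the sample size but not its constant. We do not claim that the squared overlap $1-1/\lambda$ is optimal. The converses concern Gaussian models, and other distributions may carry useful higher moments. Finally, the results are asymptotic, and the constant in the running time grows as $\lambda\downarrow1$. We report no experiments.

---

# Supplementary Material

## A Preliminaries

Besides the formulas of Wick, Mehler and Bartlett, we use the following published results.

**(K1)** (Anderson et al., 2010.) Let $G_1,G_2,\dots$ be finitely many independent GOE matrices, and put $G(h)=\sum_jh(j)G_j$. Then
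$$\tau\big(G(h_1)\cdots G(h_p)\big)\to\sum_{\pi}\prod_{\{a,b\}\in\pi}h_a\cdot h_b,$$
where $\pi$ runs over the non-crossing pairings of $[p]$. The spectral distribution of $G_1$ tends to the semicircle law on $[-2,2]$. Also $\|G_1\|\to2$, and $\sup_d\mathbb Ee^{c\|G_1\|}<\infty$ for each $c$.

**(K2)** (Bai & Yin, 1988; Davidson & Szarek, 2001.) Let $W$ be the second-moment matrix of $n$ independent standard Gaussian vectors, with $n/d\to\infty$. Then $\widehat W=\sqrt{n/d}\,(W-I)$ has spectral distribution tending to the same semicircle law, and $\|\widehat W\|\to2$.

**(K3)** (Procesi, 1976.) The polynomials in a tuple of symmetric matrices that are invariant under simultaneous orthogonal conjugation are spanned by products of traces of words in those matrices.

**(K4)** (Naor et al., 2014, Theorem 1 and Remark 2 of the arXiv version.) Given a real bilinear form on $d\times d$ matrices, one can find in polynomial time a pair of orthogonal matrices attaining at least one third of its maximum over $O(d)\times O(d)$.

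**(K5)** (Schultz, 2005; Avitzour, 1982.) Let $\sigma_1,\sigma_2$ be free standard semicircular elements. For independent GOE matrices and every noncommutative polynomial $p$, we have $\|p(G_1,G_2)\|\to\|p(\sigma_1,\sigma_2)\|$. The unital C\*-algebra generated by $\sigma_1,\sigma_2$ has a unique tracial state, whose moments are the limits in (K1).

**(K6)** (Vershynin, 2018, Theorem 4.6.1.) For $n\ge d$ independent centered isotropic vectors of sub-Gaussian norm at most $K$, the second-moment matrix $W$ satisfies $\|W-I\|\le C_K\sqrt{d/n}$ w.h.p. Throughout, isotropic vectors are understood to be centered.

Conjugating every $B_i$ by $R^\top$ conjugates $T_\ell$ by the isometry $X\mapsto R^\top X$. The criterion in Theorem 5 transforms in the same way. We therefore take $R=I$ whenever we analyze an algorithm.

## B Proof of Lemmas and Proposition 1

### B.1 The Centered Operator

Set $\mu=\lambda$ under Assumption 1 with $R=I$. Under $\mathbb P_0$, set $\mu=0$ and keep the same weights $\rho_w$ in (2). Let
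$$\mathcal E(X)=\tau(X)I+X^\top/d,$$
so that $\mathbb E\sum_i\rho_iB_iXA_i=\mu\,\mathcal E(X)$. Let $N_0=T_0$ be the identity, and define $N_\ell$ recursively by
$$T_\ell=N_\ell+\mu\sum_{a+b=\ell-1}N_a\,\mathcal E\,T_b.\tag{5}$$

**Lemma 1.** *Fix $\ell\ge1$. In both cases, $\|N_\ell\|\le2(\ell+1)^4\lambda^{\ell/2}$ w.h.p.*

**Proof Idea:** The subtractions in (1) and (5) cancel two kinds of Wick contractions exactly. Cancelling the first kind makes the count of contractions polynomial in $\ell$. Cancelling the second reduces the weight of each step from $\lambda$ to $\sqrt\lambda$.

**Proof.** *Step 1: Gluings.* Without the subtractions in (1), the entry of $T_\ell$ at $((u_0,v_0),(u_\ell,v_\ell))$ would be the sum, over $w$ and the inner indices, of
$$\prod_{p=1}^\ell\rho_{w_p}\,(B_{w_p})_{u_{p-1}u_p}\,(A_{w_p})_{v_{p-1}v_p}.\tag{6}$$
Call each of these $2\ell$ matrix entries a *slot*, directed from its first index to its second. The slots form a $B$-row and an $A$-row. The two slots at position $p$ form a *site* of color $w_p$.

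Two slots with indices $(u,v)$ and $(u',v')$ have covariance
$$\frac cd\,\mathbf 1\{u=u',v=v'\}+\frac cd\,\mathbf 1\{u=v',v=u'\}.$$
Here $c=0$ if their colors differ. For a common color $i$, we have $c=1$ within a row and $c=\rho_i$ across rows (zero under $\mathbb P_0$). To *glue* two slots is to replace their product by one of these two terms. The first is the *parallel* gluing and the second is the *antiparallel* gluing.

Call a gluing *elementary* if it has one of the following types:

- Type I: the antiparallel gluing of two consecutive slots of a row.
- Type II: either gluing of the two slots of a site.

Summing a type I gluing over its middle index gives $\mathbf 1\{w_p=w_{p+1}\}I$. Hence, by (1), $T_\ell$ is obtained by summing over all sets $S$ of disjoint type I gluings, applying $S$ to (6), and multiplying by $(-1)^{|S|}$.

Now allow both types in $S$. Summing a type II gluing over its color and orientation gives $\mu\mathcal E$. Splitting at the last type II gluing shows that the resulting operators satisfy (5), so they are the $N_\ell$. This description is invariant under reversing the sites, so $N_\ell$ is symmetric.

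*Step 2: Cancellation.* Let $q\ge1$ and $m=2q\ell$. In $\operatorname{Tr}N_\ell^{2q}$, the two rows close into two cycles of $m$ slots. Each cycle is divided into $2q$ *blocks* of length $\ell$. Call the index positions between consecutive slots *corners*.

A *complete gluing* $\Gamma$ pairs all $2m$ slots and orients each pair. It identifies the corners into some number $\nu(\Gamma)$ of classes. Its weight is $d^{\nu(\Gamma)-m}\operatorname{col}(\Gamma)$, where $\operatorname{col}(\Gamma)$ is the sum over colors of the product of all factors $\rho_{w_p}$ and $c$.

By Wick's formula, each $\Gamma$ occurs in the expected trace with coefficient $\sum_S(-1)^{|S|}$. Here $S$ runs over the subsets of the elementary gluings of $\Gamma$, with type I gluings counted only inside blocks. This coefficient vanishes unless $\Gamma$ has no elementary gluing. Calling such $\Gamma$ *admissible*, we get
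$$\mathbb E\operatorname{Tr}N_\ell^{2q}=\sum_{\Gamma\text{ admissible}}d^{\nu(\Gamma)-m}\operatorname{col}(\Gamma).\tag{7}$$

*Step 3: Colors.* Join two sites for each gluing between their slots. This gives a 2-regular multigraph on $m$ sites. It has no loops, because type II gluings are absent. Colors must be constant on each component, so a component of $j\ge2$ sites contributes at most $\sum_i\rho_i^j\le\lambda^{j/2}$. Therefore
$$0\le\operatorname{col}(\Gamma)\le\lambda^{m/2}.\tag{8}$$

*Step 4: Peeling.* Put $g=m+2-\nu(\Gamma)$. Following any fixed rule, repeatedly delete two currently consecutive slots that are glued antiparallel to each other, and close up the cycle. Mark the earlier slot "(" and the later slot ")". If they are the last two slots of their cycle, use either order. Call what remains the *core*.

A deletion removes one gluing and one corner class, except that deleting the last pair of a cycle removes two classes. If the core has $m'$ gluings and $\nu'$ classes, then
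$$m'-\nu'\le g.\tag{9}$$

By induction, the deleted slots between consecutive surviving slots form a balanced bracket word whose matched brackets are the deleted pairs. Thus the marks determine all deleted gluings, by cyclic bracket matching.

In the original cycle, an opening slot is followed by another opening slot or by its own partner. Inside a block, the latter would be a type I gluing. Hence, inside a block, an opening slot is followed only by opening slots. Likewise, a closing slot is preceded only by closing slots. Each block therefore consists of closing slots, then core slots, then opening slots. There are $4q$ blocks, so there are at most $(\ell+1)^{8q}$ markings.

*Step 5: The core.* Every nonempty core cycle has even length. No corner class of the core is a singleton, since the two slots at such a corner could be deleted. The core has $2m'$ corners, so $\nu'\le m'$ and $g\ge0$.

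Call a corner *branching* if its class has size at least three. Since $j\le3(j-2)$ for $j\ge3$, (9) bounds the number of branching corners by $3(2m'-2\nu')\le6g$.

Consider a non-branching corner, and let $c'$ be the other corner in its class. The two slot ends at the first corner must be glued to the two slot ends at $c'$. Hence the partner and orientation of the incoming slot determine those of the outgoing slot.

Given the marks, the core is thus determined by a list of at most $6g+2$ triples (slot, partner, orientation). The list covers one starting slot per cycle and every slot that follows a branching corner. Each triple has at most $8m^2$ values. Allowing blank entries, there are at most $(9m^2)^{6g+2}=(3m)^{12g+4}$ lists.

*Step 6: Summation.* Take $q=\lceil2\log_2d\rceil$. For large $d$ we have $(3m)^{12}\le d/2$. By (7), (8) and the two counts,
$$\mathbb E\operatorname{Tr}N_\ell^{2q}\le\lambda^{q\ell}(\ell+1)^{8q}\sum_{g\ge0}d^{2-g}(3m)^{12g+4}\le2d^2(3m)^4\big((\ell+1)^4\lambda^{\ell/2}\big)^{2q}.$$
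Markov's inequality bounds the failure probability by $2d^2(3m)^44^{-q}$, which tends to zero. $\square$

### B.2 Proof of Proposition 1

Write $A_i=G(e_i)$ and $B_i=G(f_i)$ as in (K1), where $e_1,\dots,e_{2k}$ is the standard basis and $f_i=\rho_ie_i+\sqrt{1-\rho_i^2}\,e_{k+i}$. Extend (1) to arbitrary vectors by
$$U(h_1,\dots,h_p)=\sum_M(-1)^{|M|}\prod_{\{j,j+1\}\in M}(h_j\cdot h_{j+1})\prod_{j\text{ not covered by }M}G(h_j).$$
Here $M$ runs over sets of disjoint consecutive pairs, and the last product is taken in order. Distinguishing whether $M$ joins the two parts of a concatenated word gives
$$\begin{aligned}U(h_1,\dots,h_p)\,U(g_1,\dots,g_r)={}&U(h_1,\dots,h_p,g_1,\dots,g_r)\\&+(h_p\cdot g_1)\,U(h_1,\dots,h_{p-1})\,U(g_2,\dots,g_r).\end{aligned}\tag{10}$$

Every nonempty non-crossing pairing contains a consecutive pair. So (K1) and inclusion–exclusion give $\tau(U(h_1,\dots,h_p))\to0$ for $p\ge1$. Transposition reverses a word, so iterating (10) yields
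$$\langle U(h_1,\dots,h_p),U(g_1,\dots,g_r)\rangle\to\mathbf 1\{p=r\}\prod_jh_j\cdot g_j.\tag{11}$$

Put $\zeta_0=I$ and
$$\zeta_a=\sum_{w\in[k]^a}\rho_w\,U(f_{w_1},\dots,f_{w_a},e_{w_a},\dots,e_{w_1}).$$
By (10), $T_b(I)=\zeta_b+\lambda T_{b-1}(I)$. Together with (11), this gives
$$T_b(I)=\sum_{c\le b}\lambda^{b-c}\zeta_c,\qquad\langle\zeta_a,\zeta_c\rangle\to\mathbf 1\{a=c\}\lambda^a.\tag{12}$$
In particular, $\tau(T_b(I))\to\lambda^b$.

We have $\|\mathcal E-I\otimes I\|=1/d$, and all operators in (5) have bounded norm w.h.p. Since $T_b$ is symmetric, (5) gives, for every fixed $j$,
$$T_j=N_j+\lambda\sum_{a+b=j-1}N_a(I)\otimes T_b(I)+o(1)\tag{13}$$
in operator norm. Applying (13) to $I$ gives $T_j(I)=\sum_{a\le j}\lambda^{j-a}N_a(I)+o(1)$. Comparison with (12) and induction on $j$ show that $\|N_j(I)-\zeta_j\|_2\to0$. Substituting into (13),
$$\lambda^{-\ell}T_\ell=\lambda^{-\ell}N_\ell+\sum_{a+c<\ell}\lambda^{-a-c}\,\zeta_a\otimes\zeta_c+o(1).$$

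Set $\xi=\sum_{a<\ell}\lambda^{-a}\zeta_a$. The two limits in the proposition follow from (12). The last displayed sum differs from $\xi\otimes\xi$ by at most $\ell^2$ terms with $a+c\ge\ell$. Each has norm at most $\lambda^{-\ell/2}+o(1)$. Lemma 1 bounds the remaining term, and $2(\ell+1)^4+\ell^2<3(\ell+1)^4$. $\square$

### B.3 Three Auxiliary Lemmas

For $O\in O(d)$, let $\operatorname{Ad}_O$ be the map $X\mapsto OXO^\top$ on symmetric matrices. For $0\le t<1$, put
$$z(t,O)=\det(\operatorname{Id}-t\operatorname{Ad}_O)^{-1}=\sum_{j\ge0}t^j\operatorname{Tr}\operatorname{Sym}^j(\operatorname{Ad}_O)>0.$$

**Lemma 2.** *If finitely many $t_i\ge0$ have sum $s<1$ and $O$ is Haar distributed, then*
$$\mathbb E\prod_iz(t_i,O)\le\exp\big(s/(1-s)^2\big).$$
*Moreover, $z(t,O)\ge2^{-d/2}\exp(t(\operatorname{tr}O)^2/2)$ for all $O$ and all $t\in[0,1/2]$.*

**Proof.** The Haar average of a character is the dimension of the invariant subspace. So the coefficient of $\prod_it_i^{j_i}$ in the expectation is the dimension of the invariant polynomials of multidegree $(j_i)$. By (K3), it is at most the number of multisets of nonempty words that use each letter $i$ exactly $j_i$ times in total.

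Write $t_w=\prod_pt_{w_p}$, so that $t_w\le s$. The expectation is at most
$$\prod_{w\ne\emptyset}(1-t_w)^{-1}\le\exp\Big(\frac1{1-s}\sum_{w\ne\emptyset}t_w\Big)=\exp\Big(\frac{s}{(1-s)^2}\Big).$$

For the second claim, $\operatorname{Tr}\operatorname{Ad}_O=((\operatorname{tr}O)^2+\operatorname{tr}O^2)/2$. Hence
$$\log z(t,O)=\sum_{j\ge1}\frac{t^j}{2j}\big((\operatorname{tr}O^j)^2+\operatorname{tr}O^{2j}\big)\ge\frac t2(\operatorname{tr}O)^2-\frac d2\log2.\qquad\square$$

**Lemma 3.** *Let $M$ be a symmetric random matrix whose law is invariant under orthogonal conjugation. Suppose that its spectral distribution tends to the semicircle law and that $\|M\|\le2+o(1)$. Using $M$ and independent randomness, one can construct a GOE matrix $G$ with $\|M-G\|\to0$.*

**Proof.** On an enlarged probability space, write $M=V\Lambda V^\top$, with $\Lambda$ ordered and with $V$ Haar distributed and independent of $\Lambda$. Let $\Lambda'$ contain the ordered eigenvalues of an independent GOE matrix. Then $G=V\Lambda'V^\top$ is GOE. The semicircle quantile function is continuous on $[0,1]$. The hypotheses and (K1) therefore imply that both ordered spectra approach its values at $j/d$, uniformly in $j$. $\square$

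**Lemma 4.** *There is $c>0$ such that two independent GOE matrices satisfy, w.h.p.,*
$$\max_{i=1,2}\|[G_i,X]\|_2\ge c\|X\|_2\quad\text{for all traceless }X.$$

**Proof.** Apply Proposition 1 with $A_i=B_i=G_i$ and $\rho_1=\rho_2=1$. Fix $\ell$ with $\varepsilon_\ell<1/2$.

Suppose that the lemma fails for every $c$. A diagonal selection then gives a deterministic sequence of realizations with two properties. First, the conclusions of (K1), (K5) and Proposition 1 hold along it. Second, there are traceless $X$ with $\|X\|_2=1$ and $\|[G_i,X]\|_2\to0$.

Since $\langle\xi,I\rangle\to1$, we can subtract a multiple of $I$ to make $X$ orthogonal to $\xi$. This preserves the commutators and does not decrease the norm. After renormalizing, Proposition 1 gives
$$\langle X,2^{-\ell}T_\ell(X)\rangle\le\varepsilon_\ell.\tag{14}$$

Consider the state $\varphi(P)=\tau(X^\top XP)$. For every fixed polynomial $P$ in $G_1,G_2$,
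$$|\varphi(G_iP)-\varphi(PG_i)|\le2\|[G_i,X]\|_2\,\|P\|\to0.$$
By the norm convergence in (K5), each subsequential limit of $\varphi$ extends to a tracial state on the C\*-algebra of $\sigma_1,\sigma_2$. Uniqueness of that state gives $\varphi(P)-\tau(P)\to0$.

Commuting $X$ through the words in (2) shows that $\|T_\ell(X)-X\,T_\ell(I)\|_2\to0$. Thus the left side of (14) equals $\varphi(2^{-\ell}T_\ell(I))+o(1)$. By (12), this tends to $1$, a contradiction. $\square$

## C Proof of Theorems

### C.1 Proof of Theorem 1

**Part (b).** Under $\mathbb P_0$, the matrices $\sqrt{d/2}\,A_i$ and $\sqrt{d/2}\,B_i$ are standard Gaussian vectors in the space of symmetric matrices with the Frobenius inner product. The map $\operatorname{Ad}_R$ is an isometry of this space.

Let $L_R$ be the likelihood ratio of the data given $R$ with respect to $\mathbb P_0$. By Mehler's formula, its $i$th factor is the kernel of the operator that acts on Hermite polynomials of degree $j$ as $\rho_i^j\operatorname{Sym}^j(\operatorname{Ad}_R)$. Taking Hilbert–Schmidt inner products gives
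$$\mathbb E_0[L_RL_{R'}]=\prod_iz(\rho_i^2,R^\top R').\tag{15}$$
Averaging over independent Haar matrices $R,R'$ and applying Lemma 2 proves the $\chi^2$ bound. By Cauchy–Schwarz, events of vanishing $\mathbb P_0$-probability then have vanishing $\mathbb P$-probability. This rules out strong detection.

For (3), it suffices to treat deterministic estimators with $\|\widehat R\|_2=1$. For fixed data, let $\pi$ be the measure with density $L_R\mathbf 1\{|\langle\widehat R,R\rangle|\ge\varepsilon\}$ with respect to Haar measure. Let $M$ be its mass. The probability in (3) equals $\mathbb E_0M$.

The tensor $\int R\otimes R\,d\pi$ has inner product at least $\varepsilon^2M$ with the unit tensor $\widehat R\otimes\widehat R$. Therefore
$$\varepsilon^4M^2\le\iint\langle R,R'\rangle^2\,d\pi\,d\pi\le\frac{\varepsilon^4M^2}2+\mathbb E_{R,R'}\big[L_RL_{R'}\mathbf 1\{\langle R,R'\rangle^2\ge\varepsilon^4/2\}\big].$$
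Take $t=(1-\lambda)/2$. By (15) and the second claim of Lemma 2,
$$\begin{aligned}\mathbb E_0M^2&\le2\varepsilon^{-4}\,\mathbb E_O\Big[\mathbf 1\{(\operatorname{tr}O)^2\ge\varepsilon^4d^2/2\}\prod_iz(\rho_i^2,O)\Big]\\&\le2\varepsilon^{-4}\,2^{d/2}e^{-t\varepsilon^4d^2/4}\;\mathbb E_O\Big[z(t,O)\prod_iz(\rho_i^2,O)\Big].\end{aligned}$$
Since $\lambda+t<1$, Lemma 2 bounds the last expectation by a constant depending only on $\lambda$. Taking square roots proves (3).

**A Transfer Principle.** Let $Q$ be a law of $R$ and the data under which (3) holds with a parameter $\lambda'<1$. For any other law $P$ and any event $F$, data processing gives
$$P(F)\log\frac1{Q(F)}\le\mathrm{KL}(P\|Q)+\log2.$$
Consequently,
$$\limsup_dP[\operatorname{ov}(\widehat R)\ge\varepsilon]\le\frac{16}{(1-\lambda')\varepsilon^4}\limsup_d\frac{\mathrm{KL}(P\|Q)}{d^2}.\tag{16}$$
A union bound under $Q$ gives the same inequality for the best of $e^{o(d^2)}$ estimators. This proves the claims about side information.

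Let $R,G_i,G_i'$ be as in Assumption 2, and let $\alpha_i\ge0$. For $t\in(0,1]$, let $Q_t$ be the joint law of $R$ and
$$t\sqrt{\alpha_i}\,G_i+Z_i,\qquad R\big(t\sqrt{\alpha_i}\,G_i'+Z_i'\big)R^\top,\qquad i\in[k],\tag{17}$$
where $Z_i,Z_i'$ are fresh independent GOE matrices.

**Lemma 5.** *Suppose that $\sum_i(r_i\alpha_i/(1+\alpha_i))^2\le1$. Suppose also that, for a constant $C$ and every fixed $t<1$,*
$$\mathrm{KL}(P\|Q_t)\le C(1-t)^2d^2+o(d^2).$$
*Then every estimator has overlap tending to zero under $P$.*

**Proof.** After division by $\sqrt{1+t^2\alpha_i}$, the matrices (17) satisfy Assumption 1 with correlations
$$\frac{r_it^2\alpha_i}{1+t^2\alpha_i}=\frac{r_i\alpha_i}{1+\alpha_i}\Big(1-\frac{1-t^2}{1+t^2\alpha_i}\Big).$$
Their parameter $\lambda'$ thus satisfies $1-\lambda'\ge(1-t)/(1+\max_i\alpha_i)$. The right side of (16) is $O((1-t)/\varepsilon^4)$. Let $t\uparrow1$. $\square$

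**Part (a).** If some $\rho_i=1$, all other correlations vanish and Fact 1 applies. Otherwise take $r_i=1$ and $\alpha_i=\rho_i/(1-\rho_i)$. Up to rescaling, the model is $Q_1$.

The GOE density is proportional to $\exp(-d\|X\|_F^2/4)$, and $\mathbb E\|G_i\|_F^2=d+1$. Revealing the $G_i$ can only increase relative entropy, so
$$\mathrm{KL}(Q_1\|Q_t)\le\tfrac12(1-t)^2d(d+1)\sum_i\alpha_i.$$
Lemma 5 completes the proof. $\square$

### C.2 Proof of Theorem 2

Let $X$ be a unit top eigenvector. By Proposition 1, w.h.p.,
$$\langle X,\xi\rangle^2\ge\langle X,\lambda^{-\ell}T_\ell(X)\rangle-\varepsilon_\ell\ge\|\xi\|_2^2-2\varepsilon_\ell.$$
Since $\|\xi\|_2\ge1-o(1)$, the matrix $X$ is within $O(\sqrt{\varepsilon_\ell})$ of $\pm\xi/\|\xi\|_2$. Also,
$$\operatorname{ov}(\xi)^2\to\Big(\sum_{a<\ell}\lambda^{-a}\Big)^{-1}\ge1-1/\lambda.$$
As $\varepsilon_\ell\to0$ when $\ell\to\infty$, every large constant $\ell$ gives (4) with $\eta/2$ in place of $\eta$.

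The top eigenvalue of $\lambda^{-\ell}T_\ell$ is at least $1-\varepsilon_\ell-o(1)$. All other eigenvalues have magnitude at most $\varepsilon_\ell$. From a Gaussian start, $O(\log d)$ power iterations therefore give error $o(1)$ w.h.p. Each iteration uses a constant number of matrix products.

The map $T_\ell$ is a fixed polynomial in left and right multiplications by matrices of bounded norm. Perturbations of operator norm $o(1)$ change it by $o(1)$, so the argument still applies.

Under $\mathbb P_0$, we have $T_\ell=N_\ell$. Lemma 1 then gives $\|T_\ell\|\le\varepsilon_\ell\lambda^\ell<\lambda^\ell/2$ w.h.p., which proves the detection claim. $\square$

### C.3 Proof of Theorem 3

Clip the eigenvalues of each corrupted input to $[-3,3]$. Clipping is the Frobenius projection onto a convex set that contains the clean input w.h.p. So each error still has $\|\cdot\|_2$-norm at most $\kappa$.

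Form $\widetilde T_\ell$ from the clipped inputs. Replacing one factor at a time in (2) gives
$$\|\widetilde T_\ell(X)-T_\ell(X)\|_2\le C_{k,\ell}\,\kappa\qquad\text{for all }X\in O(d).$$
Choose $\ell$ with $\varepsilon_\ell\le1/40$, and then $\kappa$ with $C_{k,\ell}\kappa\le\varepsilon_\ell$. Proposition 1 yields
$$\|\lambda^{-\ell}\widetilde T_\ell(X)-\langle\xi,X\rangle\xi\|_2\le2\varepsilon_\ell\qquad\text{for all }X\in O(d).\tag{18}$$

Use (K4) to find orthogonal $X,Y$ for the form $\langle Y,\widetilde T_\ell(X)\rangle$, and output $\widehat R=\widetilde T_\ell(X)$. The pair $(R,R)$ is feasible, so (18) gives
$$|\langle\xi,X\rangle|\,\|\xi\|_2\ge\frac{1-2\varepsilon_\ell}3-2\varepsilon_\ell-o(1)\ge\frac14.$$
Thus $\lambda^{-\ell}\widehat R$ is a multiple of $\xi$ of norm at least $1/4$, plus an error of norm at most $2\varepsilon_\ell$. Taking $\ell$ large proves (4). $\square$

### C.4 Proof of Theorem 4

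Put $\widehat A_i=\sqrt{n_i/d}\,(S_i-I)$ and $\widehat B_i=\sqrt{n_i/d}\,(S_i'-I)$. Drop the class index and write $\Sigma=e^{\delta G}$. Then
$$\widehat A=\sqrt{n/d}\,(\Sigma-I)+\Sigma^{1/2}\widehat W\Sigma^{1/2},\tag{19}$$
where $\widehat W$ is as in (K2) and is independent of $G$. The matrix $R^\top\widehat BR$ has the same form, with $G'$ and an independent copy of $\widehat W$.

**Recovery.** By (K2) and Lemma 3, each $\widehat W$ is within $o(1)$ in operator norm of a GOE matrix $Z$. These GOE matrices are independent of each other and of $R$ and the covariances. Since $\delta\to0$ and $\delta\sqrt{n/d}\to\sqrt\alpha$, (19) gives
$$\|\widehat A-\sqrt\alpha\,G-Z\|\to0.$$
After division by $\sqrt{1+\alpha_i}$, the matrices $\widehat A_i,\widehat B_i$ are therefore within $o(1)$ of an instance of Assumption 1 with the stated $\rho_i$. Theorem 2 applies.

**Impossibility.** The matrices $\widehat A_i,\widehat B_i$ are sufficient statistics. Any estimator can therefore be simulated by a randomized function of them. Let $P$ be their joint law with $R$. We verify the hypothesis of Lemma 5.

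Let $h$ denote differential entropy with respect to the entries on and below the diagonal. Bartlett's decomposition gives $nW=LL^\top$, where $L$ is lower triangular with independent entries, $L_{jj}^2\sim\chi^2_{n-j+1}$, and $L_{uj}\sim\mathcal N(0,1)$ for $u>j$. The map from $(L_{jj}^2,L_{uj})$ to $nW$ has Jacobian $\prod_jL_{jj}^{d-j}$. Consequently, for a GOE matrix $Z$,
$$h(Z)-h(\widehat W)=\sum_{j=1}^d\Big[\tfrac12\log(4\pi en)-h(\chi^2_{n-j+1})\Big]+\sum_{j=1}^d\frac{d-j}2\Big[\log n-\mathbb E\log\chi^2_{n-j+1}\Big].$$

For $m>2$, the density of $\chi^2_m$ is at most $C/\sqrt m$. Jensen's inequality and $\mathbb E[1/\chi_m^2]=1/(m-2)$ give $\mathbb E\log\chi_m^2\ge\log(m-2)$. Hence
$$h(Z)-h(\widehat W)\le C(d+d^3/n)=o(d^2).\tag{20}$$

The map $X\mapsto\Sigma^{1/2}X\Sigma^{1/2}$ on symmetric matrices has determinant $(\det\Sigma)^{(d+1)/2}$. Since $\mathbb E\log\det\Sigma=0$, the conditional entropy $h(\widehat A\mid G)$ equals $h(\widehat W)$. The form of the GOE density now gives
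$$\mathbb E_G\,\mathrm{KL}\big(\widehat A\,\big\|\,t\sqrt\alpha G+Z\big)=h(Z)-h(\widehat W)+\frac d4\Big(\mathbb E\|\widehat A-t\sqrt\alpha G\|_F^2-(d+1)\Big),\tag{21}$$
where both laws on the left are conditional on $G$.

The matrix $\widehat W$ has mean zero and the same covariance as a GOE matrix. By (19),
$$\begin{aligned}\mathbb E\|\widehat A-t\sqrt\alpha G\|_F^2&=\mathbb E\big\|\sqrt{n/d}\,(\Sigma-I)-t\sqrt\alpha G\big\|_F^2+\mathbb E\frac{(\operatorname{tr}\Sigma)^2+\operatorname{tr}\Sigma^2}d\\&=\big((1-t)^2\alpha+1+o(1)\big)d.\end{aligned}$$
The last step uses (K1) and $\|e^{\delta G}-I-\delta G\|\le\delta^2\|G\|^2e^{\|G\|}$ for $\delta\le1$.

With (20), the quantity (21) is at most $(1-t)^2\alpha d^2/4+o(d^2)$. Reveal all $G_i,G_i'$ and apply the chain rule to the $2k$ conditionally independent matrices. This yields
$$\mathrm{KL}(P\|Q_t)\le\tfrac12(1-t)^2d^2\sum_i\alpha_i+o(d^2).$$
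Lemma 5 completes the proof. $\square$

### C.5 Proof of Theorem 5

**Upper Bound.** Let $\psi_i$ be the limiting spectral distribution function of $D_i$, followed by the semicircle quantile function. Because the limiting law is atomless, $\psi_i$ is continuous and carries it to the semicircle law. Its values lie in $[-2,2]$. Lemma 3 gives independent GOE matrices with $\|\psi_i(\Sigma_i)-G_i\|\to0$.

Let $c$ be the constant of Lemma 4. Choose polynomials $p_i$ within $c/8$ of $\psi_i$ on $[0,K]$. Then $\|p_i(\Sigma_i)-G_i\|\le c/4$ w.h.p. For every traceless $X$,
$$c\|X\|_2\le\max_i\|[p_i(\Sigma_i),X]\|_2+\frac c2\|X\|_2\le C\max_i\|[\Sigma_i,X]\|_2+\frac c2\|X\|_2.$$
Hence, for every $X$,
$$\|X-\tau(X)I\|_2\le C'\max_i\|[\Sigma_i,X]\|_2.\tag{22}$$

Take $R=I$. By (K6), w.h.p. each of $S_i,S_i'$ is within $\Delta=C''\sqrt{d/n}$ of $\Sigma_i$ in operator norm. The objective at $X=I$ is at most $8\Delta^2$. Therefore $\|S_i'\widehat R-\widehat RS_i\|_2\le3\Delta$, and so $\|[\Sigma_i,\widehat R]\|_2\le5\Delta$. By (22),
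$$1-\operatorname{ov}(\widehat R)^2=\|\widehat R-\tau(\widehat R)I\|_2^2\le25\,C'^2\Delta^2.$$

**Lower Bound.** Let $P$ be the joint law of $R$ and the Gaussian samples. Obtain $Q$ by replacing the second-domain samples with independent standard Gaussian vectors. The spectral bounds give $\mathrm{KL}(P\|Q)\le C_Knd=o(d^2)$. Under $Q$, the data are independent of $R$, so (3) holds with $\lambda=0$. Inequality (16) shows that the overlap tends to zero. $\square$
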